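\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\M}{\mathcal{M}}
\newcommand{\e}{\epsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Weighted nonlocal Laplacian at any labeling rate:\\ a near-optimal weight in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a randomized polynomial time algorithm that chooses the weight of the weighted nonlocal Laplacian (WNLL) for an arbitrary set of labeled points. The algorithm uses the positions of the labels and not their values. For every label function, the resulting interpolation has a Lipschitz constant within a polylogarithmic factor of the smallest possible one. Its worst case error at each point is within a factor $1+\e$ of the best that any method can attain, up to a polylogarithmic additive term. The result holds on random point clouds down to the connectivity scale, with no lower bound on the number of labels. With weights on the edges, it holds on every graph. A logarithmic loss is necessary for all linear methods.
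\end{abstract}

\section{Introduction}

This paper is about the choice of the weight in the weighted nonlocal Laplacian (WNLL) when labels are scarce. Let $P$ be a finite set of unlabeled points and $S$ a finite nonempty set of labeled points, and put $\bar P=P\cup S$ and $N=|\bar P|$. Given values $b(s)$, $s\in S$, the task is to extend $b$ to a function $u$ on $\bar P$ that varies slowly between similar points.

The graph Laplacian method \cite{ZGL} takes the extension of least Dirichlet energy. It needs only one sparse linear system, but with few labels its solution is almost constant and has a spike at each label \cite{NSZ}. The WNLL of Shi, Osher and Zhu \cite{SOZ} keeps the linear system and strengthens its label terms. In the form studied by Shi, Wang and Osher \cite{SWO}, it reads
\begin{equation}\label{eq:old}
\sum_{y\in P}R(x,y)\big(u(x)-u(y)\big)+\mu\sum_{s\in S}K(x,s)\big(u(x)-b(s)\big)=0,\qquad x\in P,
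\end{equation}
with nonnegative kernels $R,K$ and $\mu\sim|P|/|S|$. On a random point cloud with bandwidth $\delta$, they bound the error by $O(\delta)$, provided that balls of radius $O(\delta)$ around the labels cover the labeled region. For sparser labels they advise leaving harmonic extension, and propose to minimize instead
\begin{equation}\label{eq:Jinf}
\mathcal J_\infty(u)=\max_{x\in\bar P}\Big(\sum_{y\in\bar P}R(x,y)\big(u(x)-u(y)\big)^2\Big)^{1/2}
\quad\text{subject to } u=b \text{ on } S.
\end{equation}
Like Lipschitz learning \cite{KRSS,Calder}, this is a nonlinear problem which has to be solved again for each $b$.

Calder and Slep\v{c}ev \cite{CS} confirmed that WNLL degenerates when the number of labels is fixed; see \cite{CST} for the labeling rates that the unweighted method needs. The paper \cite{CS} also shows that a weight which blows up like a high power of the inverse distance to $S$ restores a continuum limit. That theory, and its development in \cite{DS}, concerns a fixed labeled set in a Euclidean domain.

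On general graphs, the closest work comes from network routing. Goranci, Henzinger, R\"acke, Sachdeva and Sricharan \cite{GHRSS} compute a polylogarithmically competitive routing which is an average of polynomially many electrical flows. Goranci, Henzinger, R\"acke and Sricharan \cite{GHRS} recently proved that a single choice of resistances with ratio $O(\log N)$ exists, also for $\ell_p$ costs. A bound for the $\ell_1$ cost, on the graph in which all labels are merged, is dual to a Lipschitz bound for harmonic extension. The existence of edge weights with a logarithmic Lipschitz bound should therefore be credited to this line of work. Good linear extension operators which are not harmonic were constructed much earlier by Lee and Naor \cite{LN}.

The question left for WNLL is whether one can \emph{compute} a single weight that gives both a smooth and an accurate interpolation, for all label values and at any labeling rate. We show that one can.

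\subsection{Main Result}

We let the weight depend on the point. For $\mu:\bar P\to(0,\infty)$, consider
\begin{equation}\label{eq:wnll}
\sum_{y\in P}\big(\mu(x)R(x,y)+\mu(y)R(y,x)\big)\big(u(x)-u(y)\big)
+\sum_{s\in S}\mu(s)K(x,s)\big(u(x)-b(s)\big)=0
\end{equation}
for $x\in P$, with $u=b$ on $S$. If $R$ is symmetric, $\mu=1/2$ on $P$ and $\mu$ is constant on $S$, this is \eqref{eq:old}.

Let $G$ be the graph on $\bar P$ in which $x,y\in P$ are neighbors if $R(x,y)+R(y,x)>0$, and $x\in P$, $s\in S$ are neighbors if $K(x,s)>0$. Write $d_G$ for the least number of edges in a path, and $d_P$ for the same quantity when the path must stay in $P$. Lipschitz constants $\Lip(\cdot)$ refer to $d_G$. For a function $f$ on $P$, put
\[
\Gamma f(x)=\sum_{y\in P}R(x,y)|f(x)-f(y)|^2 .
\]

\begin{assumption}\label{ass}
The following hold for a positive integer $\kappa$.
\begin{itemize}
\item[\rm(a)] Normalization: $\sum_{y\in P}R(x,y)\le1$ for $x\in P$, and $\sum_{x\in P}K(x,s)=1$ for $s\in S$.
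\item[\rm(b)] Connectivity: $P$ is connected, and $d_P(x,y)\le\kappa$ whenever $x,y$ are neighbors of the same label.
\item[\rm(c)] Nondegeneracy: $|f(x)-f(y)|^2\le\kappa\big(\Gamma f(x)+\Gamma f(y)\big)$ for all neighbors $x,y\in P$ and all $f:P\to\mathbb R$.
\end{itemize}
\end{assumption}

Nothing is assumed about the dimension of the data or the number of labels. Unless stated otherwise, $C$ denotes a constant depending only on $\kappa$, and its value may change from line to line. Statements about running time refer to rational input.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $0<\e\le1$. There is a weight $\mu:\bar P\to(0,\infty)$ with the following properties. For every $b$, with values in any normed space, the solution $u$ of \eqref{eq:wnll} satisfies
\begin{equation}\label{eq:main-lip}
\Lip(u)\le C\e^{-1}(\log N)^{11/2}\,\Lip(b).
\end{equation}
For every $f$ on $\bar P$ which equals $b$ on $S$,
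\begin{equation}\label{eq:main-err}
\|u(x)-f(x)\|\le\Lip(f)\Big((1+\e)\,d_G(x,S)+C(\log N)^5\Big),\qquad x\in P.
\end{equation}
Such a weight is computed from $R,K,\kappa,\e$ by a randomized algorithm whose output is always correct and whose expected running time is polynomial.
\end{theorem}

Both estimates are close to the limits for arbitrary methods, linear or not. Every extension has Lipschitz constant at least $\Lip(b)$. The $1$-Lipschitz functions $\pm d_G(\cdot,S)$ have the same labels, so every method makes an error of at least $d_G(x,S)$ at $x$ on one of them. To our knowledge, no polynomial time construction of a single weight with a polylogarithmic bound in \eqref{eq:main-lip} was known, and a weight satisfying both \eqref{eq:main-lip} and \eqref{eq:main-err} was not known to exist.

If each edge may have its own weight, no assumption is needed.

\begin{corollary}\label{cor:graph}
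Let $G$ be any connected graph with $N\ge2$ vertices, let $S$ be a nonempty set of vertices, and let $0<\e\le1$. In expected polynomial time one can compute positive edge weights such that the weighted harmonic extension of every $b$ satisfies \eqref{eq:main-lip} and \eqref{eq:main-err}, with an absolute constant $C$.
\end{corollary}

Next consider the model of \cite{SWO}. Let $\M\subset\mathbb R^d$ be a closed connected smooth manifold of dimension $k$, and let $P$ consist of $n$ independent uniform points of $\M$. Take
\[
R(x,y)=R_0\Big(\frac{|x-y|^2}{4\delta^2}\Big),\qquad K(x,y)=K_0\Big(\frac{|x-y|^2}{4\delta^2}\Big).
\]
Here $R_0,K_0$ are bounded, nonnegative, and bounded away from zero on $[0,1/2]$. The function $R_0$ vanishes outside $[0,1]$, and $K_0$ has bounded support.

\begin{corollary}\label{cor:cloud}
There is $C=C(\M,R_0,K_0)$ such that, if $\delta\le1/C$ and $n\delta^k\ge C\log n$, the following holds with probability at least $1-1/(2n)$. For every $S\subset\M\setminus P$ with $1\le|S|\le n$, the algorithm produces a weight such that, whenever $b$ is the restriction of a function $f$ with $|f(x)-f(y)|\le|x-y|$ on $\M$,
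\[
|u(x)-f(x)|\le C\big(\dist(x,S)+\delta(\log n)^5\big),\qquad
|u(x)-u(y)|\le C(\log n)^{11/2}\big(|x-y|+\delta\big)
\]
for all $x,y\in\bar P$. If every ball of radius $2\delta$ contains at most $n\delta^k$ labels, then for every $b:S\to\mathbb R$,
\begin{equation}\label{eq:minimax}
\mathcal J_\infty(u)\le C(\log n)^{11/2}\min_{v=b\text{ on }S}\mathcal J_\infty(v).
\end{equation}
\end{corollary}

Thus one WNLL system solves the nonlinear problem \eqref{eq:Jinf} up to a polylogarithmic factor, for all label values at once. On general graphs the logarithms cannot all be removed.

\begin{theorem}\label{thm:lower}
For infinitely many $N$, there is a connected graph with $N$ vertices and a labeled set $S$ with the following property. If a linear extension method satisfies
\[
|u(x)-f(x)|\le\Lip(f)\big(2d_G(x,S)+N^{1/3}\big)
\]
for all real $f$ and all $x$, then $\Lip(u)\ge\frac1{24}(\log_2N)\,\Lip(b)$ for some nonconstant $b$.
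\end{theorem}

To explain the proof of Theorem \ref{thm:main}, let $h_s$ solve \eqref{eq:wnll} with label $1$ at $s$ and $0$ at the other labels. Since $P$ is connected, the maximum principle shows that \eqref{eq:wnll} is uniquely solvable, that $h(x)=(h_s(x))_{s\in S}$ is a probability vector, and that
\begin{equation}\label{eq:rep}
u(x)=\sum_{s\in S}h_s(x)\,b(s).
\end{equation}
For each label fix a point $a_s\in P$ maximizing $K(\cdot,s)$, so that $K(a_s,s)\ge1/N$. The construction uses a positive integer $D_0\le C\e^{-1}(\log N)^5$ and the local scale
\[
\rho(x)=D_0+\min_{s\in S}d_P(x,a_s).
\]
The two bounds of Theorem \ref{thm:main} follow from a gradient estimate (Theorem \ref{thm:grad}) and a localization principle (Theorem \ref{thm:loc}). Throughout, $|\cdot|$ is the Euclidean norm.

\begin{theorem}\label{thm:grad}
For the weight constructed in Section \ref{sec:weight}, all neighbors $x,y\in P$ satisfy
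\[
|h(x)-h(y)|\le CD_0/\rho(x).
\]
\end{theorem}

\begin{theorem}\label{thm:loc}
For the same weight, each $x\in P$ has a nonempty set $\sigma(x)$ of at most $C\log N$ labels such that
\begin{align}
D_0+d_P(x,a_s)&\le(1+\e)\rho(x)&&\text{for } s\in\sigma(x),\label{eq:near}\\
h_s(x)&\le N^{-3}&&\text{for } s\notin\sigma(x).\label{eq:small}
\end{align}
\end{theorem}

A Euclidean bound on $h(x)-h(y)$ can be enforced by convex optimization. However, \eqref{eq:rep} calls for a bound of $\ell^1$ type, and passing from one to the other can cost a factor $|S|^{1/2}$. We remove this cost by building a base weight under which each $h(x)$ is essentially supported on $O(\log N)$ labels. The main difficulty is to show that the optimization does not destroy this property.

Section \ref{sec:weight} describes the algorithm. Theorems \ref{thm:grad} and \ref{thm:loc} are proved in Sections \ref{sec:grad} and \ref{sec:loc}. Section \ref{sec:error} deduces Theorem \ref{thm:main} and its corollaries, Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:disc} discusses what remains open.

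\section{Construction of the Weight}\label{sec:weight}

We fix the parameters
\begin{gather*}
L=\lceil\log_2(4\kappa N)\rceil,\qquad J=4L,\qquad M=2^{21L},\qquad W=\frac{\e}{2L},\qquad r=\frac W{J+1},\\
\tau=\frac r{2J},\qquad t=\frac{\tau}{2^{13}\kappa\log_2M},\qquad D_0=\Big\lceil\frac{\kappa\log_2M}{t}\Big\rceil .
\end{gather*}
Then $L\ge3$ and $D_0\le C\e^{-1}(\log N)^5$.

Give each edge $xy$ inside $P$ the length $1/\min\{\rho(x),\rho(y)\}$, and let $d_*$ be the resulting shortest path distance on $P$. This is a discrete version of the quasihyperbolic metric \cite{GP}. It allows all distances to the labels to be treated at one scale. Every edge has length at most $1/D_0\le t$. Since $\rho$ changes by at most one along an edge,
\begin{equation}\label{eq:rho}
|\ln\rho(x)-\ln\rho(y)|\le d_*(x,y).
\end{equation}

\subsection{Nested sets of labels}

Let $\xi_s$, $s\in S$, be independent nonnegative integers with $\mathbb P(\xi_s\ge i)=2^{-i}$. Define
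\[
g_s(x)=W\xi_s-d_*(x,a_s),\qquad g(x)=\max_sg_s(x),\qquad A_i(x)=\{s:g_s(x)\ge g(x)-ir\}.
\]
Random shifts of this kind, and the next lemma, come from Miller, Peng, Vladu and Xu \cite{MPX,MPVX}. We include the short proof.

\begin{lemma}\label{lem:shift}
With probability at least $1/2$,
\begin{equation}\label{eq:good}
\max_s\xi_s\le L-1\qquad\text{and}\qquad|A_{J+1}(x)|\le J\quad\text{for all }x\in P.
\end{equation}
\end{lemma}

\begin{proof}
The first condition fails with probability at most $N2^{-L}\le1/4$. For the second, fix $x$ and suppose $|S|>J$. Write $\xi_s=\lfloor E_s\rfloor$, where the $E_s$ are independent and $\mathbb P(E_s>v)=2^{-v}$ for $v\ge0$. Put $X_s=E_s-d_*(x,a_s)/W$. Every $s\in A_{J+1}(x)$ has $X_s\ge\max_{s'}X_{s'}-2$.

Condition on the set of indices of the $J$ largest $X_s$ and on the values of all the others, and let $v$ be the largest of those other values. The top $J$ variables are then independent, each conditioned to exceed $v$. Each exceeds $v+2$ with probability at least $1/4$. If $|A_{J+1}(x)|>J$, none of them does. This has probability at most $(3/4)^J\le2^{-L}$, and a union bound over $x$ finishes the proof.
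\end{proof}

The algorithm resamples until \eqref{eq:good} holds. Everything after this step is deterministic. Define
\[
\nu(x)=\min\{i\ge1:|A_{i+1}(x)|\le i\},\qquad\sigma(x)=A_{\nu(x)+1}(x).
\]
By \eqref{eq:good}, $1\le\nu(x)\le J$. We have $|A_{\nu(x)}(x)|\ge\nu(x)$, trivially if $\nu(x)=1$ and by minimality otherwise. Hence
\begin{equation}\label{eq:gap}
\sigma(x)=A_{\nu(x)}(x)=A_{\nu(x)+1}(x),\qquad|\sigma(x)|=\nu(x).
\end{equation}

\begin{lemma}\label{lem:nest}
The sets $\sigma(x)$ have the following properties.
\begin{itemize}
\item[\rm(i)] If $d_*(x,y)\le r/2$ and $\nu(y)\le\nu(x)$, then $\sigma(y)\subset\sigma(x)$.
\item[\rm(ii)] For each $x$, there are a label $s'$ and a path in $P$ from $x$ to $a_{s'}$ such that $s'\in\sigma(y)\subset\sigma(x)$ at every vertex $y$ of the path.
\item[\rm(iii)] Inequality \eqref{eq:near} holds.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Each function $g-g_s$ is $2$-Lipschitz for $d_*$. By \eqref{eq:gap},
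\[
\sigma(y)=A_{\nu(y)}(y)\subset A_{\nu(y)+1}(x)\subset\sigma(x).
\]

(ii) Choose $s'$ with $g_{s'}(x)=g(x)$, and let $y$ lie on a $d_*$-shortest path from $x$ to $a_{s'}$. From $x$ to $y$, the function $g_{s'}$ increases by $d_*(x,y)$, and no $g_s$ increases by more. Thus $g_{s'}(y)=g(y)$, and $A_i(y)\subset A_i(x)$ for every $i$. It follows that $\nu(y)\le\nu(x)$ and $s'\in\sigma(y)\subset\sigma(x)$.

(iii) Put $H(p)=\sum_{i=0}^{p-1}(D_0+i)^{-1}$. After $i$ steps of a path starting at $a_s$ we have $\rho\le D_0+i$. Hence $d_*(x,a_s)\ge H(d_P(x,a_s))$. Equality holds for a label $s_0$ minimizing $d_P(x,a_s)$, because $\rho=D_0+i$ along a $d_P$-shortest path from $a_{s_0}$ to $x$. If $s\in\sigma(x)$, then $g_s(x)\ge g_{s_0}(x)-W$, and so
\[
\ln\frac{D_0+d_P(x,a_s)}{\rho(x)}\le H(d_P(x,a_s))-H(d_P(x,a_{s_0}))\le W\xi_s+W\le\frac\e2 .
\]
Finally, $e^{\e/2}\le1+\e$.
\end{proof}

\subsection{The base weight}

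A weight of size $M^{-\nu(x)}$ makes information pass from points with small sets $\sigma$ to points with larger ones. This weight has large jumps, so we replace $\nu$ by
\[
\phi(x)=\min_{y\in P}\Big(\nu(y)+\frac{d_*(x,y)}t\Big),
\qquad\text{and put}\qquad
\omega_x=2^{-\lceil\phi(x)\log_2M\rceil}.
\]
The function $\phi$ is $1/t$-Lipschitz for $d_*$, and
\begin{equation}\label{eq:omega}
1\le\phi\le\nu\le J,\qquad\tfrac12M^{-\phi(x)}\le\omega_x\le M^{-\phi(x)},\qquad\omega_x\ge M^{-J}.
\end{equation}
By the choice of $D_0$,
\begin{equation}\label{eq:hop}
d_P(x,y)\le\kappa\quad\Longrightarrow\quad d_*(x,y)\le t\quad\text{and}\quad M^{\phi(y)}\le2M^{\phi(x)}.
\end{equation}
The weight on the labels is explicit:
\begin{equation}\label{eq:mus}
\mu(s)=\begin{cases}M^{-\nu(a_s)},&s\in\sigma(a_s),\\ M^{-J-1},&\text{otherwise.}\end{cases}
\end{equation}

We attach a short descending path to each $x\in P$. Choose a minimizer $y$ in the definition of $\phi(x)$ and a $d_*$-shortest path from $x$ to $y$. On this path $\phi(z)=\phi(x)-d_*(x,z)/t$; in particular $\phi(y)=\nu(y)$. Stop at the first vertex where $\phi\le\phi(x)-2$, or at $y$ if there is no such vertex. Call the resulting path $\gamma_x$ and its last vertex $\hat x$. Then
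\begin{equation}\label{eq:end}
\phi\le\phi(x)\ \text{ on }\gamma_x,\qquad\text{and}\qquad
\phi(\hat x)\le\phi(x)-2\ \text{ or }\ \phi(\hat x)=\nu(\hat x).
\end{equation}

The $d_*$-length of $\gamma_x$ is at most $3t$. Let $\Sigma_x$ consist of the vertices of $\gamma_x$ and their neighbors in $P$. By \eqref{eq:rho} and \eqref{eq:hop}, every $z\in\Sigma_x$ satisfies
\begin{equation}\label{eq:Sigma}
d_*(x,z)\le4t,\qquad\tfrac12\rho(x)\le\rho(z)\le2\rho(x),\qquad M^{\phi(z)}\le2M^{\phi(x)}.
\end{equation}
So edges in $\Sigma_x$ have length between $1/(2\rho(x))$ and $2/\rho(x)$. Since $t\rho(x)\ge1$, the number of vertices of $\gamma_x$ satisfies
\begin{equation}\label{eq:count}
|\gamma_x|\le1+6t\rho(x)\le7t\rho(x).
\end{equation}

\subsection{Correction by a concave program}

Define
\[
\alpha_x=\frac{\rho(x)^2}{2^9D_0^2},\qquad
\beta_x(z)=\mathbf 1_{\{z=x\}}+\frac{\mathbf 1_{\{z\in\gamma_x\}}}{32|\gamma_x|},
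\]
and, for scalar or vector valued functions on $P$,
\[
Q_x(f,v)=\sum_{z\in P}\beta_x(z)\sum_{y\in P}R(z,y)\big(f(z)-f(y)\big)\cdot\big(v(z)-v(y)\big),\qquad Q_x(f)=Q_x(f,f).
\]
This form involves only values on $\Sigma_x$, and its coefficients $\beta_x(z)R(z,y)$ sum to at most $2$. For $\lambda\in[1,\infty)^P$, set
\begin{equation}\label{eq:mux}
c_x=\lambda_x\omega_x\alpha_x,\qquad\mu(z)=\sum_{x\in P}c_x\beta_x(z),\quad z\in P.
\end{equation}
Thus any weight added at $x$ comes with some weight along $\gamma_x$. This will keep the correction from opening channels that carry labels to distant points.

Let $e_s$ be the coordinate vectors of $\mathbb R^S$. For the weight \eqref{eq:mus}, \eqref{eq:mux}, the function $h:P\to\mathbb R^S$ is the minimizer of
\[
E_\lambda(v)=\sum_{x\in P}c_xQ_x(v)+\sum_{s\in S}\mu(s)\sum_{y\in P}K(y,s)|v(y)-e_s|^2.
\]
Equivalently, for all $v:P\to\mathbb R^S$,
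\begin{equation}\label{eq:weak}
\sum_{x\in P}c_xQ_x(h,v)+\sum_{s\in S}\mu(s)\sum_{y\in P}K(y,s)\big(h(y)-e_s\big)\cdot v(y)=0.
\end{equation}
The function
\[
\Psi(\lambda)=\min_vE_\lambda(v)-\sum_{x\in P}\omega_x\lambda_x
\]
is smooth, and it is concave because it is a minimum of affine functions. Its derivatives are
\begin{equation}\label{eq:dPsi}
\partial\Psi/\partial\lambda_x=\omega_x(q_x-1),\qquad\text{where } q_x=\alpha_xQ_x(h).
\end{equation}
Using the energy as a potential for the weights is familiar from electrical flow algorithms \cite{CKMST}. The algorithm finds $\lambda\in[1,\infty)^P$ with
\begin{equation}\label{eq:approx}
\Psi(\lambda)\ge\sup_{[1,\infty)^P}\Psi-M^{-J}/100
\end{equation}
and returns the weight \eqref{eq:mus}, \eqref{eq:mux}.

We check the running time. By Lemma \ref{lem:shift}, the expected number of samples of $(\xi_s)$ is at most two. The quantities $d_*,\sigma,\phi,\omega,\gamma$ come from shortest path computations with rationals of polynomial size. Next,
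\[
\Psi(1,\dots,1)\ge-N,\qquad\Psi(\lambda)\le E_\lambda(0)-\sum_x\omega_x\lambda_x\le N-M^{-J}\sum_x\lambda_x,
\]
so the supremum is attained in the box $[1,2NM^J]^P$. At rational points, $\Psi$ and its gradient are computed exactly by Gaussian elimination, and each derivative has absolute value at most $N^2$.

Given such evaluations, the ellipsoid method \cite{GLS} maximizes a concave function on a box to additive accuracy $\zeta$. Its running time is polynomial in the input size, $\log(1/\zeta)$, and the logarithms of the side length and the gradient bound. Since $\log M^J=O(L^2)$, it achieves \eqref{eq:approx} in polynomial time.

\section{Gradient Estimate (Theorem \ref{thm:grad})}\label{sec:grad}

From now on, $\lambda$ satisfies \eqref{eq:approx}.

\begin{lemma}\label{lem:kkt}
For every $x\in P$ we have $q_x\le2$. If $\lambda_x\ge2$, then $\alpha_x\Gamma h(x)\ge1/4$.
\end{lemma}

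\begin{proof}
Vary only $\lambda_x$. Let $\mathsf Q$ be the matrix of the form $\alpha_xQ_x$, and let $\mathsf A$ be the positive definite matrix of the quadratic part of $E_\lambda$. Differentiating \eqref{eq:weak} gives $\partial h/\partial\lambda_x=-\omega_x\mathsf A^{-1}\mathsf Qh$. Since $\mathsf A\succeq\lambda_x\omega_x\mathsf Q$,
\[
\frac{\partial q_x}{\partial\lambda_x}=-2\omega_x\langle\mathsf Qh,\mathsf A^{-1}\mathsf Qh\rangle\ge-\frac{2q_x}{\lambda_x}.
\]
Hence $\lambda_x^2q_x$ is nondecreasing in $\lambda_x$.

Suppose $q_x>2$, and increase $\lambda_x$ by $1/10$. Then $q_x$ stays above $3/2$, so by \eqref{eq:dPsi} the function $\Psi$ gains at least $\omega_x/20$. This contradicts \eqref{eq:approx}. Next suppose $\lambda_x\ge2$ and $q_x<1/2$, and decrease $\lambda_x$ by $1/10$. Then $q_x$ stays below $3/5$ and $\Psi$ gains at least $\omega_x/25$, again a contradiction. So $q_x\le2$ always, and $q_x\ge1/2$ when $\lambda_x\ge2$.

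For $z\in\gamma_x$, \eqref{eq:Sigma} gives $\alpha_x\Gamma h(z)\le4\alpha_z\Gamma h(z)\le4q_z\le8$. Therefore $q_x\le\alpha_x\Gamma h(x)+1/4$, and the second claim follows.
\end{proof}

Let $x,y\in P$ be neighbors. Applying Assumption \ref{ass}(c) to each coordinate of $h$, we obtain
\[
|h(x)-h(y)|^2\le\kappa\Big(\frac2{\alpha_x}+\frac2{\alpha_y}\Big)\le\frac{CD_0^2}{\rho(x)^2}.
\]
This proves Theorem \ref{thm:grad}.

For the next section we also need to know that the correction $\lambda$ is much smaller than $M$. For an ordered pair of points, write $\nabla f$ for the difference of the two values of $f$ and $\bar f$ for their mean. If $\theta>0$, then $|\nabla\theta|\le\bar\theta\,|\nabla\ln\theta|$, because the logarithmic mean is at most the arithmetic mean. Consequently
\begin{equation}\label{eq:product}
\nabla f\cdot\nabla(\theta f)=\bar\theta\,|\nabla f|^2+(\nabla\theta)\,\bar f\cdot\nabla f
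\ge\frac{\bar\theta}2\Big(|\nabla f|^2-|\nabla\ln\theta|^2|\bar f|^2\Big).
\end{equation}

\begin{lemma}\label{lem:size}
For every $x\in P$ we have $\lambda_x\le32N$ and
\begin{equation}\label{eq:cx}
2^{-10}M^{-\phi(x)}\le c_x\le N^3M^{-\phi(x)}.
\end{equation}
\end{lemma}

\begin{proof}
Take $\theta=M^\phi$ and $v=\theta h$ in \eqref{eq:weak}. By \eqref{eq:omega}, \eqref{eq:hop} and \eqref{eq:Sigma}, we have $\omega_x\theta\le2$ on $\Sigma_x$, and $\omega_x\theta\ge1/4$ at $x$ and its neighbors. On the edges of $\Sigma_x$,
\[
|\nabla\ln\theta|\le\frac{\ln M}t\cdot\frac2{\rho(x)}\le\frac{2D_0}{\rho(x)}.
\]
Since $|h|\le1$, inequality \eqref{eq:product} gives
\[
\omega_x\alpha_xQ_x(h,\theta h)\ge\frac18\alpha_x\Gamma h(x)-\frac{8\alpha_xD_0^2}{\rho(x)^2}
=\frac18\alpha_x\Gamma h(x)-\frac1{64}.
\]
By Lemma \ref{lem:kkt}, the term $c_xQ_x(h,\theta h)$ is at least $\lambda_x/64$ if $\lambda_x\ge2$. Otherwise it is at least $-1/32$.

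For the label terms, note that $\mu(s)\le M^{-\phi(a_s)}$. By Assumption \ref{ass}(b) and \eqref{eq:hop}, $\mu(s)\theta(y)\le2$ whenever $K(y,s)>0$. Also $(h-e_s)\cdot h\ge h_s^2-h_s\ge-1/4$. So each label contributes at least $-1/2$, and \eqref{eq:weak} yields
\[
\frac1{64}\sum_{x:\,\lambda_x\ge2}\lambda_x\le\frac{|P|}{32}+\frac{|S|}2\le\frac N2 .
\]
This bounds $\lambda_x$. Estimate \eqref{eq:cx} now follows from \eqref{eq:omega} and $1\le\rho/D_0\le N$.
\end{proof}

\section{Localization Principle (Theorem \ref{thm:loc})}\label{sec:loc}

By \eqref{eq:gap} and Lemma \ref{lem:nest}(iii), only \eqref{eq:small} remains to be proved. We use an exponentially weighted energy estimate in the manner of Agmon \cite{Agmon}. The paths $\gamma_x$ enter through the following lemma, which holds for each $Q_x$ separately and hence for every choice of $\lambda$.

\begin{lemma}\label{lem:hardy}
Let $F:P\to\mathbb R$ satisfy $F(\hat x)=0$. Suppose that $\theta>0$ and that $\ln\theta$ is $\ell$-Lipschitz for $d_*$, where $\ell t\le2^{-9}/\kappa$. Then $Q_x(F,\theta F)\ge0$.
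\end{lemma}

\begin{proof}
For $z\in\gamma_x$, sum the increments of $F$ from $z$ to $\hat x$. The Cauchy--Schwarz inequality and Assumption \ref{ass}(c) give
\[
F(z)^2\le2\kappa|\gamma_x|\sum_{z'\in\gamma_x}\Gamma F(z')\le64\kappa|\gamma_x|^2Q_x(F).
\]
On a pair $(z,y)$ we have $\bar F^2\le2F(z)^2+\frac12|\nabla F|^2$. Hence
\[
\sum_{z,y}\beta_x(z)R(z,y)\bar F^2\le257\kappa|\gamma_x|^2Q_x(F).
\]
On the pairs that occur here, $|\nabla\ln\theta|\le2\ell/\rho(x)$. By \eqref{eq:count},
\[
\sum_{z,y}\beta_x(z)R(z,y)|\nabla\ln\theta|^2\bar F^2\le2^{16}\kappa(\ell t)^2Q_x(F)\le\tfrac14Q_x(F).
\]
The values of $\theta$ on $\Sigma_x$ differ by a factor of at most $e^{8\ell t}\le2$. The claim follows by summing \eqref{eq:product}.
\end{proof}

Fix a label $s$. For $0\le j\le J$, define
\[
V_j=\{y\in P:\nu(y)\le j,\ s\in\sigma(y)\},\qquad\psi_j(x)=d_*(x,V_j),
\]
with $\psi_j=\infty$ if $V_j$ is empty. Then $\psi_j\le\psi_{j-1}$. Lemma \ref{lem:nest}(i) shows that
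\begin{equation}\label{eq:dich}
\nu(z)=j\quad\Longrightarrow\quad z\in V_j\ \text{ or }\ \psi_j(z)>r/2\ge j\tau .
\end{equation}
Put $\eta=2^8(\kappa N^5/M)^{1/2}$. We prove by induction on $j$ that
\begin{equation}\label{eq:claim}
h_s(x)\le j\eta\qquad\text{whenever}\quad\phi(x)\le j\quad\text{and}\quad\psi_j(x)\ge j\tau.
\end{equation}

This implies \eqref{eq:small}. Indeed, if $s\notin\sigma(x)$, then by \eqref{eq:dich} we may apply \eqref{eq:claim} with $j=\nu(x)$. Moreover $J\eta\le N^{-3}$, since
\[
2^{16}\cdot J^2\cdot\kappa N^{11}\le2^{6L}\,2^{4L}\,2^{11L}=M.
\]

For $j=0$, statement \eqref{eq:claim} is empty because $\phi\ge1$. Let $1\le j\le J$ and assume it for $j-1$. Set $F=(h_s-(j-1)\eta)_+$. Then $0\le F\le1$, and
\begin{equation}\label{eq:zero}
F(z)=0\qquad\text{whenever}\quad\phi(z)\le j-1\quad\text{and}\quad\psi_j(z)\ge(j-1)\tau.
\end{equation}

\paragraph{Step 1: a test function.}
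Let $\theta=M^{-3}$ where $\psi_j\le(j-\frac23)\tau$, and let $\theta=1$ where $\psi_j\ge(j-\frac13)\tau$. In between, let $\ln\theta$ be the affine function of $\psi_j$ joining these values. Then $\ln\theta$ is $\ell$-Lipschitz for $d_*$ with $\ell=9\ln M/\tau$, and $\ell t\le2^{-9}/\kappa$.

Put $\chi=\theta-M^{-3}\in[0,1]$ and take $v=\chi Fe_s$ in \eqref{eq:weak}. The functions $(h_s-(j-1)\eta)_-$ and $\chi F$ are nonnegative and have disjoint supports, so the product of their increments on any pair is nonpositive. Thus $Q_x(h_s,\chi F)\ge Q_x(F,\chi F)$. As $h_s\ge F$, we get
\begin{equation}\label{eq:test}
\sum_xc_xQ_x(F,\chi F)+\sum_{s'\in S}\mu(s')\sum_yK(y,s')\chi(y)F(y)^2\le\mu(s)\sum_yK(y,s)\chi(y).
\end{equation}

The right side is at most $M^{-j-1}$. To see this, suppose first that $a_s\in V_j$. Then \eqref{eq:hop} gives $\psi_j\le t$, and hence $\chi=0$, at all neighbors of $s$. If $a_s\notin V_j$, then $\mu(s)\le M^{-j-1}$ by \eqref{eq:mus}.

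\paragraph{Step 2: the energy of $F$.}
If $\theta$ is constant on $\Sigma_x$, then $Q_x(F,\chi F)\ge0$. We claim that in all other cases
\begin{equation}\label{eq:block}
c_xQ_x(F,\chi F)\ge-2N^3M^{-j-1}.
\end{equation}
So suppose that $\theta$ is not constant on $\Sigma_x$. This set has $d_*$-diameter at most $8t<\tau/3$, and therefore
\begin{equation}\label{eq:annulus}
(j-1)\tau<\psi_j<j\tau\qquad\text{on }\Sigma_x.
\end{equation}
If $\phi(x)\ge j+1$, then \eqref{eq:block} follows from \eqref{eq:cx} and $|Q_x(F,\chi F)|\le2$.

Now let $\phi(x)<j+1$. By \eqref{eq:end}, either $\phi(\hat x)<j-1$ or $\phi(\hat x)=\nu(\hat x)\le j$. The value $\nu(\hat x)=j$ is excluded by \eqref{eq:dich} and \eqref{eq:annulus}. Hence $\phi(\hat x)\le j-1$, and $F(\hat x)=0$ by \eqref{eq:zero}. Lemma \ref{lem:hardy} gives
\[
Q_x(F,\chi F)=Q_x(F,\theta F)-M^{-3}Q_x(F)\ge-2M^{-3}.
\]
If $F$ vanishes on $\Sigma_x$, then \eqref{eq:block} is trivial. Otherwise \eqref{eq:zero} and \eqref{eq:annulus} show that $\phi>j-1$ somewhere on $\Sigma_x$. Then $\phi(x)>j-2$ by \eqref{eq:Sigma}, so $c_x\le N^3M^{-j+2}$. This proves \eqref{eq:block}.

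Let $U=\{z:\psi_j(z)\ge j\tau-3t\}$. For $z\in U$ we have $\chi=1-M^{-3}\ge1/2$ on all of $\Sigma_z$. Inserting \eqref{eq:block} in \eqref{eq:test}, and using $K(a_{s'},s')\ge1/N$, we obtain
\begin{equation}\label{eq:energy}
\sum_{z\in U}c_z\Gamma F(z)+\frac1N\sum_{s':\,a_{s'}\in U}\mu(s')F(a_{s'})^2\le6N^4M^{-j-1}.
\end{equation}

\paragraph{Step 3: a pointwise bound.}
Let $\phi(x)\le j$ and $\psi_j(x)\ge j\tau$. We find a path in $U\cap\{\phi\le j\}$ from $x$ to a point $x'$ with
\begin{equation}\label{eq:terminal}
F(x')^2\le6N^5/M.
\end{equation}
Begin with $\gamma_x$, which lies in this set. If $\phi(\hat x)\le j-1$, then $F(\hat x)=0$ by \eqref{eq:zero}, and we take $x'=\hat x$.

Otherwise \eqref{eq:end} gives $\nu(\hat x)=j$. Since $\psi_j(\hat x)>0$, we have $s\notin\sigma(\hat x)$. Continue from $\hat x$ along the path of Lemma \ref{lem:nest}(ii), which leads to some $a_{s'}$. On this path $\phi\le\nu\le j$ and $s\notin\sigma$. Let $x'$ be its first vertex with $\nu\le j-1$, or $a_{s'}$ if there is none. By \eqref{eq:dich}, the vertices with $\nu=j$ have $\psi_j>j\tau$. As edges have length at most $t$, the path lies in $U$ up to and including $x'$.

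If $\nu(x')\le j-1$, then $F(x')=0$ by \eqref{eq:zero}. If not, then $x'=a_{s'}$, $s'\in\sigma(a_{s'})$ and $\mu(s')=M^{-j}$, so \eqref{eq:terminal} follows from \eqref{eq:energy}.

Erase any loops from the path. Its vertices satisfy $c_z\ge2^{-10}M^{-j}$ by \eqref{eq:cx}. Hence Assumption \ref{ass}(c) and \eqref{eq:energy} give
\[
|F(x)-F(x')|^2\le2\kappa N\sum_{z\text{ on the path}}\Gamma F(z)\le2^{14}\kappa N^5/M.
\]
Together with \eqref{eq:terminal}, this yields $F(x)\le\eta$, that is, $h_s(x)\le j\eta$. The induction is complete, and Theorem \ref{thm:loc} is proved.

\section{Error Estimate (Theorem \ref{thm:main})}\label{sec:error}

The running time was established in Section \ref{sec:weight}. A shortest path from $x\in P$ to $S$ stays in $P$ until its last step. Thus Assumption \ref{ass}(b) gives $\rho(x)\le D_0+d_G(x,S)+\kappa$. Also $d_G(x,s)\le d_P(x,a_s)+1$, and all distances in $G$ are less than $N$. By Theorem \ref{thm:loc},
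\begin{equation}\label{eq:moment}
\sum_sh_s(x)\,d_G(x,s)\le(1+\e)\rho(x)-D_0+2\le(1+\e)\,d_G(x,S)+C(\log N)^5.
\end{equation}
In view of \eqref{eq:rep}, this proves \eqref{eq:main-err}.

It suffices to check \eqref{eq:main-lip} on edges. If $x\in P$ is a neighbor of a label $s_0$, then \eqref{eq:moment} gives
\[
\|u(x)-b(s_0)\|\le\Lip(b)\sum_sh_s(x)\big(d_G(x,s)+1\big)\le C(\log N)^5\,\Lip(b).
\]
If $x,y\in P$ are neighbors, choose $s_0\in\sigma(x)$ and write
\[
u(x)-u(y)=\sum_s\big(h_s(x)-h_s(y)\big)\big(b(s)-b(s_0)\big).
\]
By \eqref{eq:small}, the labels outside $\sigma(x)\cup\sigma(y)$ contribute at most $\Lip(b)$ in norm. There are at most $2J$ other labels, and they satisfy $d_G(s,s_0)\le C\rho(x)$ by \eqref{eq:near}. The Cauchy--Schwarz inequality and Theorem \ref{thm:grad} give
\[
\|u(x)-u(y)\|\le\Lip(b)\Big(1+C\rho(x)\sqrt{2J}\,|h(x)-h(y)|\Big)\le C\sqrt J\,D_0\,\Lip(b).
\]
This is \eqref{eq:main-lip}, and Theorem \ref{thm:main} is proved.

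\begin{proof}[Proof of Corollary \ref{cor:graph}]
Edges between labels play no role, and the components of $G-S$ can be treated separately. Fix one component. Let $P'$ consist of its vertices together with a new midpoint on each of its edges. Set $R(z,x)=1/2$ if $z$ is a midpoint and $x$ is one of its two endpoints, and $R=0$ otherwise. For each edge $xs$ from the component to $S$, make a new label $s'$ with $K(x,s')=1$ and value $b(s)$. Call the set of new labels $S'$.

Assumption \ref{ass} holds with $\kappa=2$, and there are at most $N^2$ points. Apply Theorem \ref{thm:main}. In \eqref{eq:wnll}, the value at a midpoint $z$ is the mean of the values at its endpoints. Eliminating the midpoints leaves the harmonic extension problem on $G$, with weight $\mu(z)/4$ on the edge of $z$ and weight $\mu(s')$ on the edge $xs$.

Let $d'$ be the distance in the new graph. Distances between labels have not decreased, and each old edge has become at most two edges. This gives \eqref{eq:main-lip}. For an original vertex $x$ and a copy $s'$ of $s$,
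\[
d'(x,s')\ge2d_G(x,s)-1,\qquad d'(x,S')=2d_G(x,S)-1.
\]
So \eqref{eq:moment} for $d'$ implies its final bound for $d_G$, and \eqref{eq:main-err} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cloud}]
Here constants depend on $\M,R_0,K_0$. Apply Chernoff's inequality at the points of a $\delta/16$-net of $\M$. With probability at least $1-1/(2n)$, every ball of radius $\delta/8$ centered on $\M$ contains at least $n\delta^k/C$ points of $P$, and every such ball of radius $2\delta$ contains at most $Cn\delta^k$. We work on this event, which does not involve $S$.

Given $x,y\in\bar P$, place points at spacing at most $\delta/2$ on a shortest geodesic between them, and replace each by a point of $P$ within distance $\delta/8$. This produces a path from $x$ to $y$ through $P$ with at most $C(1+|x-y|/\delta)$ steps, each of length at most $\delta$. Since all edges of $G$ have length at most $C\delta$, Assumption \ref{ass}(b) holds with $\kappa\le C$, and
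\begin{equation}\label{eq:compare}
\frac{|x-y|}{C\delta}\le d_G(x,y)\le C\Big(1+\frac{|x-y|}\delta\Big).
\end{equation}
Divide $R$ by $Cn\delta^k$, and each $K(\cdot,s)$ by its sum over $P$. This gives (a). The factors can be absorbed into $\mu$, and they do not affect \eqref{eq:minimax}.

Let $x,y\in\bar P$ with $|x-y|\le2\delta$. For small $\delta$, the ball of radius $\delta/8$ around their geodesic midpoint lies within distance $\sqrt2\,\delta$ of both. Average the inequality
\[
|v(x)-v(y)|^2\le2|v(x)-v(z)|^2+2|v(y)-v(z)|^2
\]
over the points $z\in P$ in this ball. With the normalized kernel, the result is
\begin{equation}\label{eq:common}
|v(x)-v(y)|^2\le C\sum_{z\in P}\Big(R(x,z)|v(x)-v(z)|^2+R(y,z)|v(y)-v(z)|^2\Big).
\end{equation}
In particular (c) holds with $\kappa\le C$. The first two estimates now follow from Theorem \ref{thm:main} with $\e=1$, from \eqref{eq:compare}, and from $\Lip(f)\le C\delta$.

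Summing the bound from \eqref{eq:common} along the paths constructed above gives $\Lip(v)\le C\mathcal J_\infty(v)$ for every $v$. The bound on the number of labels in a ball, together with \eqref{eq:compare}, gives $\mathcal J_\infty(u)\le C\,\Lip(u)$. Since $\Lip(b)\le\Lip(v)$ for every extension $v$, estimate \eqref{eq:main-lip} implies \eqref{eq:minimax}.
\end{proof}

\section{Lower Bound (Theorem \ref{thm:lower})}\label{sec:lower}

The example attaches a distant label to each vertex of a graph. This is a standard device in lower bounds for Lipschitz extension; see \cite{JLS,NR}.

Let $q\ge1$ be an integer, $p=8q$ and $T=2^p$. Replace every edge of the cube $\{0,1\}^p$ by a path of $T$ edges. Join each cube vertex $y$ to its own label $s_y$ by a path of $qT$ edges. Then $T\le N\le T^3$, so $N^{1/3}\le T$ and $q\ge\frac1{24}\log_2N$.

Let $b_i(s_y)=(-1)^{y_i}$, let $u_i$ be the extension of $b_i$, and put $B=\max_i\Lip(u_i)/\Lip(b_i)$. Distinct labels are at distance at least $2qT$, so $\Lip(b_i)\le1/(qT)$. Hence $u_i$ changes by at most $B/q$ between adjacent cube vertices. Pairing the vertices that differ in coordinate $i$, we see that the mean of $(-1)^{z_i}u_i(z)$ over the cube is at most $B/(2q)$.

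For a cube vertex $z$, consider the $1$-Lipschitz function $f=d_G(z,\cdot)$. Its restriction to the labels is
\[
T\Big(q+\frac12\sum_{i=1}^p\big(1-(-1)^{z_i}b_i\big)\Big).
\]
The assumed error bound implies that the method reproduces constants. Since $f(z)=0$ and $d_G(z,S)=qT$, linearity and the error bound at $z$ give
\[
q+\frac12\sum_{i=1}^p\big(1-(-1)^{z_i}u_i(z)\big)\le2q+1.
\]
Averaging over $z$ yields $5q-2B\le2q+1$. Thus $B\ge q$, which proves Theorem \ref{thm:lower}.

\section{Discussion and Future Works}\label{sec:disc}

We have shown that a very low labeling rate does not force one to abandon harmonic extension. One weight, computed in polynomial time before any label value is seen, makes WNLL nearly as accurate in the worst case as any method, and nearly as smooth as the solution of the $L_\infty$ problem.

The result has several limits. Theorem \ref{thm:lower} shows that the exponent $11/2$ cannot be lowered below $1$, and the best exponent for a computable weight remains open. The loss depends on $N$, and it would be preferable to have it depend only on $|S|$. By \eqref{eq:mus} and \eqref{eq:cx}, the ratio of the largest to the smallest weight is at most $N^{O(\log N)}$; we do not know whether a polynomial ratio suffices for \eqref{eq:main-lip} and \eqref{eq:main-err} together. The interpolation is a smoothed nearest-label rule, and we do not claim that it converges to a solution of the Laplace--Beltrami equation away from the labels.

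Finally, the ellipsoid method establishes polynomial complexity but is not a practical solver. By \eqref{eq:dPsi}, an ascent step for $\Psi$ has a simple form: solve the WNLL system, raise the weight where the solution is steep, and lower it where the solution is flat. Whether an iteration of this kind can find a good weight in nearly linear time is a natural next question.

\end{document}
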